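# Memory of initial conditions and volatility bounds in the fully anti-correlated batch Minority Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic batch Minority Game with fully anti-correlated binary strategies above its transition at $\alpha_c=1$. Galla and Sherrington reported that the starting point is irrelevant in this regime, and gave two approximations which appeared to bound the volatility. We prove that every trajectory ends in a cycle of period two, and that for every $\alpha>1$ suitable strategy-dependent starts give macroscopically different stationary volatilities. For large $\alpha$ the stationary volatilities fill, to leading order, the interval with end points $1\pm2e_*/\sqrt\alpha$, where $e_*\approx0.763$ is the Sherrington–Kirkpatrick ground state constant. These are the best possible bounds valid for all starts. At large $\alpha$ ordinary biased starts also show the effect: when the bias is close to a multiple of $\alpha$ the volatility follows an explicit resonance curve, which passes below the random trading limit. Finally we show that the *tabula rasa* volatility at large $\alpha$ is $1+2/(\pi\alpha)$, up to an exponentially small error, for a time exponentially long in $\alpha$.

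## 1 Introduction

The Minority Game (MG) [1] models $N$ traders who respond to one of $P=\alpha N$ public signals and try to take the less popular of two actions. Replica and generating functional calculations [2,3] identify a critical value $\alpha_c$, above which the stationary state is taken to be independent of the initial scores. In that regime they yield closed equations for the persistent order parameters. The volatility $\sigma^2$ is harder to obtain, and is usually estimated from these order parameters.

Correlations between the two strategies of an agent were introduced in [4], and their dynamical effects were studied by Galla and Sherrington [5,6]. The usual estimate of the batch volatility fails most clearly when the two strategies are exact opposites. Here $\alpha_c=1$, and in simulations every agent switches strategy at every step. From this observation the authors of [6] derived two approximations,

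$$
\sigma_+^2=\Big(1+\sqrt{\tfrac{2}{\pi\alpha}}\Big)^2,\qquad
\sigma_-^2=\Big(1+\sqrt{\tfrac{2}{\pi\alpha}}\,e^{-\alpha/2}\Big)^2. \tag{1}
$$

These correspond to two ways of fixing the phases of oscillation which the effective single-agent process leaves undetermined. The simulations suggested that they bound the volatility, and that initial conditions do not matter for $\alpha>1$. Exact volatilities were later computed for a spherical variant [7], but we know of no sharpening of (1) for the binary game. Memory at finite susceptibility is known in MGs with a market impact correction [8]; no such correction is present here.

In this paper we determine how far (1) can be improved. We first prove the oscillation for $\alpha>1$ and identify all stationary states. We then show that at each $\alpha>1$ their volatilities differ by an amount which survives the limit $N\to\infty$, and we find the optimal bounds to leading order at large $\alpha$. These two results allow the start to depend on the strategies. We finally turn to the biased and *tabula rasa* starts used in simulations, again at large $\alpha$.

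Several ingredients come from the theory of neural networks. Our Lyapunov function is of the two-time type used for symmetric threshold networks with parallel updates [9]. For Gaussian patterns $\sigma_+^2$ is a known upper bound on the Hopfield ground state energy [10]. The convergence of the Hopfield free energy to the Sherrington–Kirkpatrick (SK) one at large $\alpha$ is due to Zhao [11], and the free energy at fixed $\alpha$ was recently identified in [12]. These static results do not say which configurations are stationary states of the game, or which are reached from a given start.

## 2 Model definitions

Agent $i$ holds the strategies $\pm\xi_i$, where the $\xi_i\in\{-1,1\}^P$ are independent and uniform. The batch process of [6] at correlation parameter $\rho=0$ is

$$
q(t+1)=q(t)-Js(t),\qquad s_i(t)=\operatorname{sgn}q_i(t),\qquad J_{ij}=\xi_i\cdot\xi_j/N .
$$

We set $\operatorname{sgn}0=1$. With $u=q/\alpha$ and $K=J/\alpha=I+W$ the process reads

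$$
u(t+1)=u(t)-Ks(t), \tag{2}
$$

and $W$ has zero diagonal. The volatility $\sigma^2$ is the long-time average of $v(s(t))$, where

$$
v(s)=\frac1{NP}\sum_{\mu=1}^PB_\mu(s)^2=1+\frac{s\cdot Ws}{N},\qquad B_\mu(s)=\sum_i\xi_i^\mu s_i .
$$

Random trading gives $\sigma^2=1$. We write $v_{\max}$ and $v_{\min}$ for the extreme values of $v$ on $\{-1,1\}^N$.

The limit $N\to\infty$ is taken at fixed $\alpha>1$, and 'w.h.p.' means with probability tending to one over the strategies. The positive constants $c,C$ may change from line to line, and do not depend on $N$ or $\alpha$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\varepsilon=3/\sqrt\alpha$.

We will need three standard results.

**(F1)** The extreme eigenvalues of $K$ converge to $(1\pm\alpha^{-1/2})^2$ [13]. Hence w.h.p. $K$ is positive definite, $\|K\|\le4$ and $\|W\|\le\varepsilon$. The event $\|K\|>C$ has exponentially small probability, so $\|K\|\le N$ is uniformly integrable. For fixed small $b$, w.h.p. every principal submatrix $W_{TT}$ with $|T|\le bN$ has norm at most $C\sqrt{b\ln(1/b)/\alpha}$ [14, Theorems 5.39 and 5.65].

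**(F2)** Let $F$ be convex on $[-1,1]^d$, and $L$-Lipschitz on a convex subset which contains a uniform sign vector with probability $1-p\ge3/4$. Then $F$ deviates from its median by $x$ or more with probability at most $4p+8e^{-x^2/(16L^2)}$ [15, Theorem 6.6].

**(F3)** For a unit vector $a$ and a uniform sign vector $\xi$, the distribution function and the mean absolute value of $\xi\cdot a$ are within $C|a|_\infty$ of those of a standard Gaussian [16, Section 5.2].

Two elementary consequences of $\|W\|\le\varepsilon$ will be used repeatedly. If $s,s'\in[-1,1]^N$ differ in at most $fN$ entries, then

$$
|s\cdot Ws-s'\cdot Ws'|\le4\varepsilon\sqrt f\,N. \tag{3}
$$

An integer vector $d$ has at most $|d|^2$ non-zero entries, and so

$$
\#\{i:|(Kd)_i|\ge\theta\}\le(1+\varepsilon^2/\theta^2)\,|d|^2. \tag{4}
$$

## 3 Lyapunov function and stationary states

We first describe the long-time behaviour at finite $N$. Assume that $K$ is positive definite and define

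$$
V(u)=u\cdot K^{-1}u-|u|_1 .
$$

For $u'=u-Ks$ one has $u'\cdot K^{-1}u'=u\cdot K^{-1}u-s\cdot u-s\cdot u'$. Since $s\cdot u=|u|_1$, this gives

$$
V(u(t+1))-V(u(t))=-2\sum_{i:\,s_i(t+1)=s_i(t)}|u_i(t+1)|\le0. \tag{5}
$$

The sublevel sets of $V$ are bounded, and $u(t)\in u(0)+K\mathbb Z^N$. The trajectory therefore visits finitely many points and becomes periodic.

On the periodic orbit $V$ is constant. By (5), an agent can then repeat a strategy only when $u_i(t+1)=0$, in which case the repeated strategy is $+1$. Thus $s_i(t)+s_i(t+1)\ge0$. But $s_i$ sums to zero over a period, because $K$ is invertible. Hence $s(t+1)=-s(t)$ on the orbit.

Call a configuration $s$ *stable* if

$$
s_i(Ks)_i>0\quad\text{for all } i. \tag{6}
$$

If $\operatorname{sgn}u=s$ and $\operatorname{sgn}(u-Ks)=-s$, then $s$ is stable. Conversely, if $s$ is stable, every point of the open box $0<s_iu_i<s_i(Ks)_i$ lies on a cycle with configurations $\pm s$. Flipping $s_i$ changes $s\cdot Ks$ by $-4s_i(Ws)_i$. A maximiser of $v$ therefore has $s_i(Ks)_i\ge1$ and is stable. We have proved:

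**Theorem 1.** *If $K$ is positive definite, every trajectory satisfies $s(t+1)=-s(t)$ after finitely many steps. The set of stationary volatilities is*

$$
\Sigma=\{v(s):s\text{ stable}\}.
$$

*Each of its elements is reached from an open set of starts, and $\max\Sigma=v_{\max}$.*

The stable configurations are the strict fixed points of a Hopfield network whose self-couplings are retained, as in [17]. The best upper bound valid for all starts is thus given by the Hopfield ground state.

## 4 Dependence on the starting point at every $\alpha>1$

We will now construct a stable configuration whose volatility is macroscopically smaller than $v_{\max}$. The self-coupling in (6) leaves room for an external field. We show that the ground state responds to such a field, and that any response lowers the volatility. Put

$$
H(s)=\frac1{2P}\sum_\mu B_\mu(s)^2=\frac N2v(s),\qquad M(\lambda)=\max_s\Big[H(s)+\lambda\sum_is_i\Big],
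$$

and fix $\lambda=3/4$. A maximiser $s^\lambda$ satisfies $s^\lambda_i(Ws^\lambda)_i\ge-\lambda$, so it is stable.

Both $M(0)$ and $M(\lambda)$ are convex in the $\xi_i^\mu$. The squared gradient of $H(s)$ with respect to these variables is $N\,s\cdot Ks/P$, which is at most $CN$ on the convex set $\|K\|\le C$. By (F1) and (F2), deviations of order $N$ from the mean have exponentially small probability.

### 4.1 Response of the ground state

We claim that

$$
\Delta:=\liminf_{N\to\infty}\frac{\mathbb EM(\lambda)-\mathbb EM(0)}{N}\ge\frac1{516}. \tag{7}
$$

We may assume that $\Delta<1/32$, and pass to a subsequence along which the limit is attained.

The first step is to exclude a large overlap with a single pattern. Let $H_\mu$ denote $H$ with the term $\mu$ deleted. The gauge transformation $s_i\to\xi_i^\mu s_i$ shows that $\max_s[H_\mu(s)+\lambda|B_\mu(s)|]$ is distributed as $M(\lambda)$ with one pattern deleted. Deleting a pattern can only lower $M(\lambda)$. Also $H\le H_\mu+|B_\mu|/2$, because $|B_\mu|\le P$. Concentration and a union bound over $\mu$ now give, w.h.p.,

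$$
H(s)+\tfrac14|B_\mu(s)|\le M(0)+\Delta N+o(N)\qquad\text{for all }s,\mu .
$$

A maximiser of $H$ thus has $|B_\mu|\le N/8$ for all $\mu$.

Let $h(x)=x^2/2$ for $|x|\le N/8$, continued along its tangents outside this interval. Set $\tilde H=P^{-1}\sum_\mu h(B_\mu)\le H$ and

$$
\tilde M_k=\max_s\Big[\tilde H(s)+\lambda\sum_{i\le k}s_i\Big].
$$

We have just seen that $\tilde M_0=M(0)$ w.h.p., so $\mathbb E\tilde M_0=\mathbb EM(0)-o(N)$. Since $\tilde M_N\le M(\lambda)$, it suffices to bound each increment $\mathbb E[\tilde M_k-\tilde M_{k-1}]$ from below.

Let $X_\pm$ be the maximum of $\tilde H(s)+\lambda\sum_{i<k}s_i$ subject to $s_k=\pm1$, and let $Y=(X_+-X_-)/2$. With the other strategies fixed, $Y$ is an odd function of $\xi_k$. Therefore

$$
\mathbb E[\tilde M_k-\tilde M_{k-1}]=\mathbb E\big[|Y+\lambda|-|Y|\big]=\mathbb E(\lambda-|Y|)_+\ge\frac p4, \tag{8}
$$

where $p=\mathbb P(|Y|\le1/2)$.

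To bound $p$, write $D_\mu F$ for the value of $F$ minus its value after flipping $\xi_k^\mu$. The bounded slope of $h$ gives $|D_\mu X_\pm|\le1/4$, and hence $|D_\mu Y|\le1/4$. If $s$ attains $X_\pm$, convexity of $h$ gives $D_\mu X_\pm\le2|B_\mu(s)|/P$. Thus

$$
\sum_\mu(D_\mu X_\pm)_+^2\le4\|K\|. \tag{9}
$$

Let $Y'$ be $Y$ clipped to $[-1/4,1/4]$. It has mean zero as a function of $\xi_k$. Moreover $D_\mu Y'$ vanishes unless $|Y|\le1/2$ at *both* ends of the edge in question, and

$$
(D_\mu Y')^2\le\tfrac12\sum_\pm(D_\mu X_\pm)^2 .
$$

For each of $X_\pm$ we count an edge from the end at which that function is larger. The Poincaré inequality on the cube, followed by (9), then yields

$$
\frac{1-p}{16}\le\mathbb EY'^2\le\frac14\sum_\mu\mathbb E(D_\mu Y')^2\le\frac14\sum_{\pm}\sum_\mu\mathbb E\big[(D_\mu X_\pm)_+^2\,1_{|Y|\le1/2}\big]\le8p+o(1).
$$

Hence $p\ge1/129-o(1)$, uniformly in $k$. Summing (8) proves (7).

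### 4.2 The cost of a magnetisation

Consider

$$
M'=\max_s\Big[H(s)+\frac1{2P}\Big(\sum_is_i\Big)^2\Big].
$$

By the same gauge transformation, $M'$ is distributed as the maximum of $(2P)^{-1}\sum_{\mu\le P+1}B_\mu^2$ with $P+1$ independent patterns. This sum is $1/P$ times the total of the $P+1$ sums which omit one pattern. It follows that $\mathbb EM'\le(1+1/P)\,\mathbb EM(0)$.

The non-negative variable $M'-M(0)$ thus has bounded mean. By Markov's inequality, w.h.p.,

$$
v(s)\le v_{\max}-\frac1\alpha\Big(\frac1N\sum_is_i\Big)^2+o(1)\qquad\text{for all }s. \tag{10}
$$

On the other hand $\lambda\sum_is_i^\lambda\ge M(\lambda)-M(0)$. By (7) and concentration, $s^\lambda$ has magnetisation greater than $1/400$ w.h.p. Inserting this into (10) gives:

**Theorem 2.** *There is an absolute constant $c>0$ such that, for every $\alpha>1$, w.h.p.*

$$
\max\Sigma-\min\Sigma\ge c/\alpha .
$$

There is therefore no $\alpha>1$ at which all starts lead to the same volatility. The two open sets of starts provided by Theorem 1 depend on the strategies. The constant obtained here is small, and we have not tried to optimise it.

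## 5 Optimal bounds at large $\alpha$

From now on $\alpha$ exceeds a sufficiently large constant, and we work on the event $\|W\|\le\varepsilon\le1/4$. We will see that the width of $\Sigma$ is then of order $\alpha^{-1/2}$.

### 5.1 Trapping

If $t-t_0\ge0$ is even, then $u(t)=u(t_0)+2Kn$ with $n\in\mathbb Z^N$. The inequality $V(u(t))\le V(u(t_0))$ gives

$$
4n\cdot u(t_0)+4n\cdot Kn\le2|Kn|_1\le2|n|^2+2\varepsilon\sqrt N|n|,
$$

where we used $|n|_1\le|n|^2$ for integer vectors. As $4n\cdot Kn\ge3|n|^2$, we obtain

$$
|n|\le4|u(t_0)|+2\varepsilon\sqrt N \tag{11}
$$

for all such $t$.

Now take any configuration $s$ and start from $u(0)=\varepsilon s$. Then $|n|\le6\varepsilon\sqrt N$. By (4) with $\theta=\varepsilon/2$, at even times $s(t)$ differs from $s$ in at most $180\varepsilon^2N$ entries. By (3), the stationary volatility is within $C/\alpha$ of $v(s)$.

A single flip changes $v$ by at most $4\varepsilon/\sqrt N$. Consequently every point of $[v_{\min},v_{\max}]$ lies within $C/\alpha$ of $\Sigma$, for large $N$.

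### 5.2 The end points

The SK limit at the upper end point is that of [11]. We need both end points and a rate, and so include a short replacement argument of the kind used in [18].

Write $Z_\mu(s)=(2/N)\sum_{i<j}\xi_i^\mu\xi_j^\mu s_is_j$, so that

$$
N\sqrt\alpha\,(v(s)-1)=\alpha^{-1/2}\sum_\mu Z_\mu(s).
$$

Replacing the products $\xi_i^\mu\xi_j^\mu$ by independent standard Gaussians preserves the mean and covariance of $Z_\mu$. Doing so for all $\mu$ turns the right-hand side into $2N^{-1/2}\sum_{i<j}g_{ij}s_is_j$. Its expected maximum is $(2e_*+o(1))N$, where [19]

$$
e_*=\lim_{N\to\infty}N^{-3/2}\,\mathbb E\max_s\sum_{i<j}g_{ij}s_is_j\approx0.763 .
$$

We replace one pattern at a time in $\mathbb E\ln\sum_s\exp(\pm\beta\alpha^{-1/2}\sum_\mu Z_\mu)$. Let $\langle\cdot\rangle$ be the Gibbs average formed from the other patterns, and put $\psi(x)=\mathbb E\ln\langle e^{xZ_\mu}\rangle$. The two versions of $\psi$ agree to second order at $0$.

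In both versions $\mathbb Ee^{|Z_\mu(s)|/3}\le C$. For $|x|\le1/8$, the inequalities of Jensen and Cauchy–Schwarz therefore give

$$
|\psi'''(x)|\le8\,\mathbb E\big[\langle|Z_\mu|^3e^{xZ_\mu}\rangle\langle e^{-xZ_\mu}\rangle\big]\le C .
$$

The total replacement error is at most $CN\beta^3/\sqrt\alpha$. The expected extrema in the two models thus differ by at most $CN(\beta^2/\sqrt\alpha+1/\beta)$. We choose $\beta=\alpha^{1/6}$, which makes this $CN\alpha^{-1/6}$.

Concentration of $v_{\max}=2M(0)/N$ was shown in Section 4. Resampling one pattern raises $v_{\min}$ by at most $B^2/(NP)$, where $B$ is the overlap of the new pattern with the old minimiser. Since $\mathbb EB^4\le3N^2$, the Efron–Stein inequality gives $\operatorname{Var}v_{\min}\le3/P$. Together with Section 5.1 this proves:

**Theorem 3.** *For all sufficiently large $\alpha$, w.h.p. the Hausdorff distance between $\Sigma$ and the interval*

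$$
\Big[\,1-\frac{2e_*}{\sqrt\alpha},\;1+\frac{2e_*}{\sqrt\alpha}\,\Big]
$$

*is at most $C\alpha^{-2/3}$.*

At large $\alpha$ the approximation $\sigma_+^2$ is thus a true upper bound. Its leading coefficient $2\sqrt{2/\pi}\approx1.596$ can be lowered to $2e_*\approx1.526$, and no further. The approximation $\sigma_-^2$ is not a lower bound. Suitable starts attain, to leading order, the smallest volatility of any configuration of the agents.

## 6 Biased starts

We now turn to starts with $|q_i(0)|=q_0$ and with signs independent of the strategies. Ties play no role in this section, so by a gauge transformation we may take $q_i(0)=q_0$. Fix an integer $k\ge1$ and a real number $\kappa$, and let

$$
q_0=k(\alpha+\kappa\sqrt\alpha). \tag{12}
$$

The scores then come close to zero after $k$ steps, and the interactions decide the phase in which each agent begins to oscillate. Constants in this section may depend on $k$ and $\kappa$.

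### 6.1 The selected configuration

Let $\mathbf 1=(1,\dots,1)$ and $z=\sqrt\alpha\,W\mathbf 1$. Explicitly,

$$
z_i=\frac1{\sqrt\alpha N}\sum_\mu\big(\xi_i^\mu B_\mu(\mathbf 1)-1\big). \tag{13}
$$

The summands are independent, with third absolute moments $O(N^{-3/2})$ once the prefactor is included. By the central limit theorem $(z_1,z_2)$ tends to a pair of independent standard Gaussians. The empirical distribution of the $z_i$ therefore tends to the standard Gaussian in probability.

With $e(t)=\sum_{r<t}(\mathbf 1-s(r))$, equation (2) gives

$$
u(t)=(k-t)\mathbf 1+\frac{k\kappa\mathbf 1-tz}{\sqrt\alpha}+Ke(t).
$$

Suppose that $t<k$ and $|e(t)|\le C\varepsilon\sqrt N$. Since $|z|\le3\sqrt N$, at most $C\varepsilon^2N$ entries of $u(t)$ are non-positive. By induction $|e(k)|\le C\varepsilon\sqrt N$, and so $|u(k)|\le C\varepsilon\sqrt N$.

We may now apply (11) with $t_0=k$. For all even $t-k\ge0$,

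$$
u(t)=\frac{k(\kappa\mathbf 1-z)}{\sqrt\alpha}+Kd,\qquad d\in\mathbb Z^N,\quad|d|\le C\varepsilon\sqrt N .
$$

Put $\theta=\alpha^{-1/3}$. Choose a smooth function $f$ with $|f|\le1$ and $f(x)=\operatorname{sgn}(\kappa-x)$ for $|x-\kappa|>\theta$. Then $s_i(t)=f(z_i)$ unless $|z_i-\kappa|\le\theta$ or $|(Kd)_i|\ge\theta/\sqrt\alpha$. By the Gaussian limit and (4), w.h.p. there are at most $C\theta N$ such agents. Equation (3) gives

$$
v(s(t))=1+N^{-1}f(z)\cdot Wf(z)+O(\alpha^{-2/3}). \tag{14}
$$

### 6.2 The resonance curve

To evaluate (14), write

$$
\frac1N f(z)\cdot Kf(z)=\frac1P\sum_\mu F_\mu^2,\qquad F_\mu=N^{-1/2}\sum_i\xi_i^\mu f(z_i).
$$

Let $z'$ be (13) with patterns $1$ and $2$ omitted, and let $a=N^{-1}\sum_if'(z_i')$. Taylor expansion at fixed $\alpha$ gives, for $\mu=1,2$,

$$
F_\mu=N^{-1/2}\sum_i\xi_i^\mu\Big[f(z_i')+\frac a{\sqrt\alpha}\Big]+O_\alpha(N^{-1/2})\quad\text{in }L^4 .
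$$

Indeed, for $\mu=1$ the omitted first-order term is

$$
\alpha^{-1/2}N^{-3/2}\sum_if'(z_i')\,\xi_i^1\big(\xi_i^2B_2(\mathbf 1)-2\big),
$$

which has this size by Khintchine's inequality in the $\xi_i^1$. The second-order remainder is $O_\alpha\big(N^{-3/2}(1+B_1(\mathbf 1)^2+B_2(\mathbf 1)^2)\big)$.

Given $z'$, the two leading terms are independent. Their common second moment is bounded, and converges in probability to

$$
Q=\mathbb E\big(f(g)+\alpha^{-1/2}\,\mathbb Ef'(g)\big)^2,
$$

where $g$ is a standard Gaussian. Hence $\mathbb EF_1^2\to Q$ and $\mathbb EF_1^2F_2^2\to Q^2$, while $\mathbb EF_1^4$ stays bounded. It follows that $P^{-1}\sum_\mu F_\mu^2\to Q$ in probability. Subtracting the diagonal contribution leaves

$$
\frac1Nf(z)\cdot Wf(z)\to\frac{2\,\mathbb Ef(g)\,\mathbb Ef'(g)}{\sqrt\alpha}+\frac{(\mathbb Ef'(g))^2}{\alpha}.
$$

Finally,

$$
\mathbb Ef(g)=\operatorname{erf}(\kappa/\sqrt2)+O(\theta),\qquad\mathbb Ef'(g)=\mathbb E[gf(g)]=-\sqrt{2/\pi}\,e^{-\kappa^2/2}+O(\theta).
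$$

Inserting these into (14), we arrive at:

**Theorem 4.** *Fix $k$ and $\kappa$, and let $\alpha\ge\alpha_0(k,\kappa)$. For the biased start (12), w.h.p.*

$$
\sigma^2=1-2\sqrt{\frac2{\pi\alpha}}\;e^{-\kappa^2/2}\operatorname{erf}\Big(\frac\kappa{\sqrt2}\Big)+O(\alpha^{-2/3}). \tag{15}
$$

The extremes of this curve occur at $\kappa\approx\pm0.88$, where $\sigma^2\approx1\mp0.67/\sqrt\alpha$. A bias slightly above a multiple of $\alpha$ makes the market permanently less volatile than random trading, and a bias slightly below makes it more volatile.

The estimate (14) is uniform in time. It extends to odd $t-k$, because (11) shows that at most $C\varepsilon^2N$ agents fail to switch in the step concerned. The order of the limits $t\to\infty$ and $N\to\infty$ is therefore immaterial in (15).

## 7 *Tabula rasa* starts

For $q(0)=0$ we have $u(2r)=2Kn_r$ with $n_r\in\mathbb Z^N$. Thus $s(2r)=s[n_r]$, where $s[n]=\operatorname{sgn}(Kn)$. By the Gaussian limit of (13), w.h.p. some agent has $(K\mathbf 1)_i<0$. Then (5) gives $V(u(1))<0=V(0)$, so that $n_r\ne0$ for all $r\ge1$.

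We say that agent $j$ *slips* in round $r$ if $s_j(2r+1)=s_j(2r)$. A slip changes $n_j$ by $\pm1$, and $n_j$ changes in no other way. With $n=n_r$ and $s=s[n]$, a slip requires

$$
s_j(Ks)_j\le2|(Kn)_j|. \tag{16}
$$

We will show that all sparse non-zero $n$ produce nearly the same volatility, and then that $n_r$ stays very sparse for a long time.

### 7.1 Configurations generated by sparse vectors

Fix a small $b>0$. There are at most $\exp(Cb\ln(1/b)N)$ integer vectors with $0<|n|^2\le bN$. We claim that w.h.p. all of them satisfy

$$
\Big|v(s[n])-1-\frac2{\pi\alpha}\Big|\le C\sqrt{\frac{b\ln(1/b)}{\alpha}}, \tag{17}
$$

and, provided that $e^{-\alpha}\le b\le\alpha^{-2}$,

$$
\#\{j:n_j\neq0\text{ and (16) holds}\}\le Cb^{3/2}N. \tag{18}
$$

Fix $n$, let $T$ be its support, and condition on the strategies of the agents in $T$. We may assume $\|W_{TT}\|\le1/4$. Put $y=\sum_jn_j\xi_j$ and $\hat y=y/|y|$. Since $|y|^2=P\,n\cdot Kn$ and $|y|_\infty\le\sqrt{bN}|n|$, we have $|\hat y|_\infty\le\sqrt b$.

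The $N'=N-|T|$ vectors $X_i=P^{-1/2}\operatorname{sgn}(\xi_i\cdot y)\,\xi_i$ with $i\notin T$ are independent. Their mean is $\bar X=m/\sqrt P$, where $m=\mathbb E[\operatorname{sgn}(\xi\cdot y)\,\xi]$.

We estimate $m$ as in the '$2/\pi$ theorem' of [16]. By (F3),

$$
m\cdot\hat y=\sqrt{2/\pi}+O(\sqrt b),\qquad |m|_\infty\le\mathbb P(|\xi\cdot\hat y|\le2\sqrt b)\le C\sqrt b .
$$

A second use of (F3) gives $|m|\le\mathbb E|\xi\cdot m|/|m|\le\sqrt{2/\pi}+C\sqrt b$. Therefore

$$
|m|^2=\frac2\pi+O(\sqrt b),\qquad|m-(m\cdot\hat y)\hat y|^2\le C\sqrt b. \tag{19}
$$

Number the agents outside $T$ from $1$ to $N'$, and let $S_i=X_1+\dots+X_i$. Their contribution to $s\cdot Ws$ is

$$
2\sum_iX_i\cdot S_{i-1}=N'(N'-1)\frac{|m|^2}P+2\sum_i(X_i-\bar X)\cdot\big[S_{i-1}+(N'-i)\bar X\big].
$$

For fixed $w$, the variable $(X_i-\bar X)\cdot w$ is sub-Gaussian with variance parameter $C|w|^2/P$, because $|X_i\cdot w|=|\xi_i\cdot w|/\sqrt P$. We stop the last sum if $|S_i|^2$ exceeds $2N$, which cannot happen when $\|W\|\le1/4$. The stopped martingale exceeds $\eta N$ in absolute value with probability at most $2e^{-c\alpha\eta^2N}$.

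Taking $\eta=C\sqrt{b\ln(1/b)/\alpha}$ permits a union bound over $n$. By (3), the terms involving $T$ contribute at most $4\varepsilon\sqrt bN$. Together with (19) this proves (17).

To prove (18), write $S=S_{N'}$. For $j\in T$,

$$
(Ks)_j=(K_{TT}s_T)_j+\frac{\xi_j\cdot S}{\sqrt P}=\Lambda\,(Kn)_j+E_j,\qquad\Lambda=\frac{N'(m\cdot\hat y)}{|y|}\ge\frac c{\sqrt{\alpha b}} .
$$

The term $\Lambda(Kn)_j$ comes from the component of $N'\bar X$ along $\hat y$. If $\Pi$ is the projection onto the span of the $\xi_j$ with $j\in T$, the remainder obeys

$$
\sum_{j\in T}E_j^2\le C\Big(bN+\frac N\alpha|m-(m\cdot\hat y)\hat y|^2+|\Pi(S-N'\bar X)|^2\Big).
$$

Each unit projection of $S-N'\bar X$ is sub-Gaussian with variance parameter $C/\alpha$. A $1/2$-net of the unit sphere of the span shows that the last term exceeds $\sqrt bN/\alpha$ with probability at most $2\cdot5^{bN}e^{-c\sqrt bN}$. This again permits a union bound over $n$. Using (19) and $b\le\alpha^{-2}$, we obtain $\sum_{j\in T}E_j^2\le C\sqrt bN/\alpha$.

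By (F1) and $b\ge e^{-\alpha}$, we have $\|W_{TT}\|\le C\sqrt b$. Hence $|(Kn)_j|\ge1/2$ for all but $Cb^2N$ agents in $T$. For these agents (16) forces $|E_j|\ge\Lambda/4$, since $\Lambda\ge4$. This can happen for at most $Cb^{3/2}N$ of them, which proves (18).

### 7.2 Persistence of sparsity

Set $b=e^{-\alpha/200}$, $\ell=\lfloor bN\rfloor$ and $R=\lfloor b^{-1/5}\rfloor$. Let $T_r$ be the set of agents who have slipped before round $r$.

Suppose that $r\le R$ and $|T_r|\le\ell$. We show by induction that there have been at most $2\ell$ slips before round $r$, and that $|n_r|^2\le2\ell$.

Let $D$ be the number of earlier slips made from a non-zero $n_j$. By (18), applied with $2b$ to the earlier rounds, $D\le CR\sqrt b\,\ell$. A slip made from $n_j=0$ is either the agent's first or follows a return to zero, so there are at most $\ell+D$ of these. As $|n_j|\le R$, we get $|n_r|^2\le\ell+D+(2R+1)D$. Both assertions follow, because $R^2\sqrt b$ is small.

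It remains to show that $|T_R|\le\ell$ w.h.p. Otherwise, let $r_*<R$ be the first round with $|T_{r_*+1}|>\ell$. Choose a set $T$ of size $\ell$ with $T_{r_*}\subset T\subset T_{r_*+1}$, and let $r(j)$ be the round of the first slip of $j\in T$. In that round $n_j=0$, so (16) gives

$$
|(Ws)_j|+2|(Wn)_j|\ge1 .
$$

Since $\|W_{TT}\|\le C\sqrt b$, in each round at most $Cb\ell$ agents of $T$ have $|(W_{TT}s_T)_j|+2|(Wn)_j|>1/2$. At least $\ell/2$ agents $j\in T$ must therefore satisfy

$$
|\xi_j\cdot U_{r(j)}|\ge\frac{\sqrt P}2,\qquad|U_{r(j)}|^2\le2N,\qquad\text{where }U_r=P^{-1/2}\sum_{i\notin T}s_i[n_r]\,\xi_i. \tag{20}
$$

Record the slips of the agents of $T$, up to and including round $r_*$, as a set of at most $3\ell$ triples (agent, round, direction). The record determines $T$, the $r(j)$, and the $n_r$ with $r\le r_*$. The number of possible records is at most $(2eNR/3\ell)^{3\ell}\le e^{\alpha\ell/50}$.

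For a fixed record, reveal first the strategies outside $T$, and then those in $T$ in order of $r(j)$. The vector $n_{r(j)}$ is supported on agents who slipped earlier, so $U_{r(j)}$ is known before $\xi_j$ is revealed. By Hoeffding's inequality, (20) has conditional probability at most $2e^{-\alpha/16}$. The total probability of the event in question is thus at most

$$
e^{\alpha\ell/50}\,2^\ell\,\big(2e^{-\alpha/16}\big)^{\ell/2},
$$

which tends to zero.

We conclude that w.h.p. $0<|n_r|^2\le2bN$ for $1\le r\le R$, and (17) gives the volatility at the corresponding even times. For $r<R$ the configuration $s(2r+1)$ differs from $-s(2r)$ in at most $2\ell$ entries, so (3) covers the odd times.

At arbitrarily late times (11) still gives $|n_r|^2\le36N/\alpha$, and (17) applies with $b=36/\alpha$. We have proved:

**Theorem 5.** *For all sufficiently large $\alpha$ and $q(0)=0$, w.h.p.*

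$$
\Big|v(s(t))-1-\frac2{\pi\alpha}\Big|\le e^{-c\alpha}\qquad\text{for all }2\le t\le e^{c\alpha},
$$

*and the stationary volatility satisfies $|\sigma^2-1|\le C\sqrt{\ln\alpha}/\alpha$.*

Within this window the *tabula rasa* volatility does lie between the approximations (1). Neither has the right order, however, since $\sigma_+^2-1$ is of order $\alpha^{-1/2}$ and $\sigma_-^2-1$ is exponentially small.

## 8 Concluding remarks

We have analysed the fully anti-correlated batch MG above $\alpha_c=1$ by means of an exact Lyapunov function. All stationary states share the correlation function $(-1)^\tau$ at time lag $\tau$, and none contains frozen agents. They differ in the phases with which the agents oscillate. The freedom in these phases, noticed in [6], thus corresponds to a real multiplicity of stationary states.

This limits any improvement of (1). At large $\alpha$, consider a formula which depends only on $\alpha$ and the stationary correlation function. By Theorem 3 it must err by at least $(2e_*-o(1))/\sqrt\alpha$ for some start. By Theorem 4 it must err by at least $(0.67-o(1))/\sqrt\alpha$ for some ordinary biased start.

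Three questions are left open: (i) at moderate $\alpha>1$ we have proved dependence on the start only for starts adapted to the strategies; (ii) the value $1+2/(\pi\alpha)$ is established for an exponentially long time but not in the stationary state, so it is undecided whether $\sigma_-^2$ bounds the stationary *tabula rasa* volatility from below; (iii) the identity (5) is specific to $\rho=0$, and our results make no claim about partially anti-correlated strategies.
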